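\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mani}{\mathcal{M}}
\newcommand{\lev}{\mathcal{L}(x_0)}
\newcommand{\suc}{\mathcal{S}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs of the Global and Local Convergence Properties\\
of the Riemannian Levenberg--Marquardt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs for the convergence theory of the
Riemannian Levenberg--Marquardt method of Adachi, Okuno, and Takeda. Global
convergence follows from the summability of the accepted steps. Both local
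theorems follow from one inequality for a single step, under weaker assumptions
than the original ones. We also show by an example that the two global theorems
are false as originally stated. They need a condition on the geometry, for which
a compact level set or the exponential map of a complete manifold suffices. With
this correction, the iteration complexity is $O(\epsilon^{-2})$ instead of
$O(\log(\epsilon^{-1})\epsilon^{-3})$.
\end{abstract}

\section{Introduction}

Many algorithms of nonlinear programming now have counterparts on Riemannian
manifolds \cite{AMS,Boumal}. This paper concerns the least squares problem
\begin{equation}\label{P}
 \underset{x\in\mani}{\text{minimize}}\quad f(x):=\tfrac12\|F(x)\|^2,
\end{equation}
where $\mani$ is a connected finite-dimensional Riemannian manifold and
$F\colon\mani\to\mathbb{R}^m$ is of class $C^1$.

For $\mani=\mathbb{R}^n$, a standard solver is the Levenberg--Marquardt (LM)
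method; see \cite{FIS} for a survey. Yamashita and Fukushima \cite{YF} proved its
quadratic convergence under a local error bound. Bergou, Diouane, and Kungurtsev
\cite{BDK} studied the global and local behavior of a version whose damping
parameter is tuned by a ratio test.

Adachi, Okuno, and Takeda \cite{AOT} carried that version over to manifolds. They
state four theorems on the resulting Riemannian LM (RLM) method: global
convergence, which they call the main theorem, a complexity bound, local
quadratic convergence, and local linear convergence. Their analysis goes through
eighteen lemmas. The most recent treatment that we know of, by Baran and Bergmann
\cite{BB}, adapts the same proofs to a robust variant.

\subsection{Our contribution}

Theorems~\ref{th:global}--\ref{th:linear} below correspond to Theorems~1--4 of
\cite{AOT}. No result of \cite{AOT} is used.
\begin{enumerate}
\item \textbf{Global convergence and complexity.}
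One argument replaces the nested case distinctions in the proof of
\cite[Theorem~1]{AOT}. For the complexity, we bound the damping parameter
$\lambda_k=\mu_k\|F(x_k)\|^2$ as a whole, not factor by factor. This shortens the
proof and gives $O(\epsilon^{-2})$. These two theorems cannot be proved with the
literal hypotheses of \cite{AOT}, because Example~\ref{ex} refutes both. We prove
corrected statements.
\item \textbf{Local convergence.}
We recover Theorems~3 and~4 of \cite{AOT} in full, and need neither completeness
of $\mani$ nor an assumed bound on $\mu_k$. In the zero-residual case, the longest
step in \cite{AOT} is an estimate of $|1-\rho_k|$, where $\rho_k$ is the ratio of
actual to predicted decrease. We replace it by the remark that a nonnegative model
cannot predict a decrease larger than $f(x_k)$. In the nonzero-residual case, we
keep a strong convexity term that \cite{AOT,BDK} discard, and the contraction
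factor can then be read off.
\end{enumerate}
We compare the arguments with earlier ones and record what is borrowed.
\begin{itemize}
\item Summing step lengths when the gradients stay away from zero is Powell's
argument for trust-region methods \cite{Powell}. Charging unsuccessful iterations
to successful ones is standard in complexity analysis \cite{CGT,BAC}.
\item Testing the subproblem with the step to a nearest solution is due to
\cite{YF}. The strong convexity inequality is a common tool for proximal methods;
see \cite{DL,MOT2} for linear rates under quadratic growth. The computation behind
\eqref{growth} appears in \cite{BDK,AOT}, and the view of the model as an upper
bound for the objective comes from \cite{MOT1}. The methods of \cite{MOT1,MOT2} use
other damping rules and acceptance tests. For the present rule, the Euclidean
analysis \cite{BDK} also goes through $|1-\rho_k|$.
\item Lemma~\ref{lem:capture} is a form of the usual capture argument by path
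length \cite{Fischer,RB}. The comparison of distances with norms of tangent vectors
in Lemma~\ref{lem:geom} is also well known \cite{RW}. Using it in asymptotic form
removes the injectivity radii and the chart-dependent constants of \cite{AOT}.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:global} contains the
global theorems and the counterexample, and Section~\ref{sec:local} contains the
local theorems. These two sections are independent of each other.
Section~\ref{sec:concl} concludes.

\subsection{Notations and terminologies}

We write $\dist$ for the Riemannian distance and $B(x,b)$ for the closed ball of
radius $b$ about $x$, which is compact when $b$ is small. The differential of $F$
at $x$ is $J(x)\colon T_x\mani\to\mathbb{R}^m$, so that
$\grad f(x)=J(x)^*F(x)$.

A \emph{retraction} is a smooth map $R\colon T\mani\to\mani$ with $R_x(0)=x$ and
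$\mathrm{d}R_x(0)=\mathrm{id}$. By the inverse function theorem,
$(x,s)\mapsto(x,R_x(s))$ is a diffeomorphism near each $(z,0)$. This defines
$R_x^{-1}(y)$ for $x,y$ near $z$, and $R_x^{-1}(y)\to0$ as $x,y\to z$.

\begin{lemma}\label{lem:geom}
Fix $z\in\mani$. As $x\to z$ and $s,v\in T_x\mani$ tend to zero,
\begin{align}
 \dist(R_x(s),R_x(v))&=(1+o(1))\|s-v\|,\label{geom}\\
 f(R_x(s))&=f(x)+\langle\grad f(x),s\rangle+o(\|s\|).\label{taylor}
\end{align}
\end{lemma}

\begin{proof}
Take a chart in which the metric at $z$ is the Euclidean one. By continuity of the
metric, Riemannian norms and distances near $z$ equal the Euclidean ones up to a
factor $1+o(1)$. The derivatives of $s\mapsto R_x(s)$ and $s\mapsto f(R_x(s))$ are
jointly continuous in $(x,s)$, and at $s=0$ they equal $\mathrm{id}$ and
$\mathrm{d}f(x)$. The mean value inequality gives both claims.
\end{proof}

\section{Riemannian Levenberg--Marquardt method}\label{sec:alg}

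We first state the method and then collect the properties of one iteration. Write
$J_k:=J(x_k)$ and $g_k:=\grad f(x_k)$.

\begin{algo}[RLM method \cite{AOT}]\label{alg}
Choose $x_0\in\mani$, $\eta\in(0,1)$, $\beta>1$, and $\mu_0=\mu_{\min}>0$. For
$k=0,1,\dots$, as long as $g_k\ne0$, do the following.
\begin{enumerate}
\item Put $\lambda_k:=\mu_k\|F(x_k)\|^2>0$, and let $s_k\in T_{x_k}\mani$ minimize
\[
 \theta^k(s):=\|F(x_k)+J_ks\|^2+\lambda_k\|s\|^2 .
\]
\item Put $\delta_k:=\theta^k(0)-\theta^k(s_k)$ and
$\rho_k:=2\bigl(f(x_k)-f(R_{x_k}(s_k))\bigr)/\delta_k$.
\item If $\rho_k\ge\eta$, the iteration is \emph{successful}: set
$x_{k+1}:=R_{x_k}(s_k)$ and choose
$\mu_{k+1}\in[\max\{\mu_{\min},\mu_k/\beta\},\,\mu_k]$. Otherwise set
$x_{k+1}:=x_k$ and $\mu_{k+1}:=\beta\mu_k$.
\end{enumerate}
If $g_k=0$, the method stops and we put $x_l:=x_k$ for all $l>k$.
\end{algo}

\subsection{Subproblem for problem \eqref{P}}

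\begin{lemma}\label{lem:sub}
For every $v\in T_{x_k}\mani$,
\begin{equation}\label{three}
 \theta^k(s_k)+\lambda_k\|s_k-v\|^2\le\theta^k(v).
\end{equation}
Moreover,
\begin{gather}
 \lambda_k\|s_k\|^2\le\delta_k=-\langle g_k,s_k\rangle\le\|F(x_k)\|^2,
 \qquad \|s_k\|\le\mu_k^{-1/2},\label{upper}\\
 \frac{\|g_k\|}{\|J_k\|^2+\lambda_k}\le\|s_k\|\le\frac{\|g_k\|}{\lambda_k},
 \qquad \delta_k\ge\frac{\|g_k\|^2}{\|J_k\|^2+\lambda_k}.\label{lower}
\end{gather}
\end{lemma}

\begin{proof}
The self-adjoint operator $A:=J_k^*J_k+\lambda_k\,\mathrm{id}$ has its eigenvalues
in $[\lambda_k,\|J_k\|^2+\lambda_k]$. Completing the square gives
$s_k=-A^{-1}g_k$ and $\theta^k(v)=\theta^k(s_k)+\langle v-s_k,A(v-s_k)\rangle$. In
particular $\delta_k=\langle s_k,As_k\rangle=\langle g_k,A^{-1}g_k\rangle$. The
claims follow from the eigenvalue bounds and from
$\delta_k\le\theta^k(0)=\|F(x_k)\|^2=\lambda_k/\mu_k$.
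\end{proof}

\subsection{Update of the damping parameter}

The endpoints of the interval in step~3 are the two settings of
$\mathrm{flag}^{\mathrm{nz}}$ in \cite{AOT}, so our results cover both. Let $\suc$
be the set of successful iterations. Each $k\in\suc$ lowers $f\ge0$ by at least
$\eta\delta_k/2$ and increases neither $\mu_k$ nor $\lambda_k$. Hence the iterates
stay in $\lev:=\{x\mid f(x)\le f(x_0)\}$, and
\begin{equation}\label{sum}
 \sum_{k\in\suc}\delta_k\le\frac{2f(x_0)}{\eta}.
\end{equation}
An unsuccessful iteration multiplies both $\mu_k$ and $\lambda_k$ by $\beta$.

\section{Analysis on global convergence and iteration complexity}\label{sec:global}

Throughout this section we use Assumption~1 of \cite{AOT}.

\begin{assume}\label{as:J}
There is $M>0$ such that $\|J(x)\|\le M$ for all $x\in\lev$.
\end{assume}

\subsection{Global convergence}

\begin{theorem}\label{th:global}
Under Assumption~\ref{as:J}, either
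\begin{equation}\label{liminf}
 \liminf_{k\to\infty}\|\grad f(x_k)\|=0,
\end{equation}
or else $\sum_{k\in\suc}\|s_k\|<\infty$ and yet $\{x_k\}$ has no accumulation
point. In particular, \eqref{liminf} holds in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $\lev$ is compact;
\item[\rm(ii)] $\mani$ is complete and $\dist(x_k,x_{k+1})\le C\|s_k\|$ for some
constant $C$, as is true for the exponential map.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{liminf} fails, then $\|g_k\|\ge\epsilon$ for all $k$ and some
$\epsilon>0$. Thus $\|F(x_k)\|\ge\epsilon/M$, and $\lambda_k$ is bounded away from
zero. By \eqref{upper} and \eqref{lower}, there is $\gamma>0$ such that
\begin{equation}\label{angle}
 \delta_k\ge\lambda_k\|s_k\|^2\ge\frac{\lambda_k\,\epsilon}{M^2+\lambda_k}\|s_k\|
 \ge\gamma\|s_k\|\qquad\text{for all }k.
\end{equation}
So $\sum_{k\in\suc}\|s_k\|<\infty$ by \eqref{sum}.

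Suppose that $z$ is an accumulation point, and put
$p_k:=\dist(x_k,z)+2\sum_{j\in\suc,\,j\ge k}\|s_j\|$. By \eqref{geom} with $v=0$,
we have $p_{k+1}\le p_k$ whenever $p_k$ is below a fixed positive threshold. Since
$\liminf p_k=0$, it follows that $x_k\to z$.

Now \eqref{taylor}, \eqref{upper}, and \eqref{angle} give
$\rho_k=2+o(\|s_k\|)/\delta_k\ge\eta$ as soon as $k$ is large and $\|s_k\|$ is
small. As $\|s_k\|\le\mu_k^{-1/2}$, an iteration is successful whenever $k$ and
$\mu_k$ are both large. Hence $\{\mu_k\}$ is bounded. Then $\suc$ is infinite, and
$\delta_k$ is bounded away from zero by \eqref{lower}. This contradicts
\eqref{sum}.

Finally, the second alternative is impossible in case (i) by compactness, and in
case (ii) because it would make $\{x_k\}$ a Cauchy sequence.
\end{proof}

\subsection{Iteration complexity}

We impose Lipschitz smoothness along the retraction, as in \cite{BAC}, and only on
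curves inside the level set, as in \cite{MOT1}.

\begin{assume}\label{as:L}
There is $L>0$ such that
\begin{equation}\label{descent}
 f(R_x(s))\le f(x)+\langle\grad f(x),s\rangle+\tfrac L2\|s\|^2
\end{equation}
whenever $\|s\|\le\mu_{\min}^{-1/2}$ and $R_x(ts)\in\lev$ for all $t\in[0,1]$.
\end{assume}

\begin{remark}\label{rem:L}
The proof in \cite{AOT} also rests on \eqref{descent}, but the stated hypotheses
there are that $\grad f$ is $L'$-Lipschitz on $\lev$ for some $L'$ and that $R$ is
second-order. The Lipschitz hypothesis does imply Assumption~\ref{as:L} if $R$ is
the exponential map, or if $\lev$ is compact and $R$ is arbitrary. Indeed, along
$c(t):=R_x(ts)$, the derivative $(f\circ c)'=\langle\grad f(c),c'\rangle$ has
Lipschitz constant at most
\[
 \sup_{t\in[0,1]}\bigl(L'\|c'(t)\|^2+\|\grad f(c(t))\|\,\|c''(t)\|\bigr).
\]
This equals $L'\|s\|^2$ in the first case. In the second it is $O(\|s\|^2)$
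uniformly in $x$ and $s$, by compactness. Integration gives \eqref{descent}.
\end{remark}

\begin{theorem}\label{th:complexity}
Let Assumptions~\ref{as:J} and~\ref{as:L} hold, and put
$\Lambda:=\max\{\lambda_0,\beta L\}$. If $\|\grad f(x_k)\|\ge\epsilon>0$ for
$k=0,\dots,N$, then
\[
 N\le\frac{4f(x_0)(M^2+\Lambda)}{\eta\,\epsilon^2}
 +\log_\beta\frac{\Lambda M^2}{\mu_{\min}\,\epsilon^2}.
\]
Thus a point with $\|\grad f(x_k)\|<\epsilon$ is reached in $O(\epsilon^{-2})$
iterations.
\end{theorem}

\begin{proof}
We first show that $\lambda_k\ge L$ implies $k\in\suc$. Let
$\varphi(t):=f(R_{x_k}(ts_k))-f(x_k)$. Since $\varphi'(0)=-\delta_k<0$, there is a
largest $\tau\in(0,1]$ with $\varphi\le0$ on $[0,\tau]$. By \eqref{descent} and
\eqref{upper},
\[
 \varphi(\tau)\le-\tau\delta_k+\tfrac12\tau^2\lambda_k\|s_k\|^2
 \le-\tfrac12\tau\delta_k<0 .
\]
Continuity forces $\tau=1$, and so $\rho_k\ge1$.

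It follows that $\lambda_k\le\Lambda$ for all $k$. Let $N_s$ be the number of
successful iterations among $0,\dots,N-1$. From \eqref{lower} and \eqref{sum}, and
from the update rule, respectively,
\[
 \frac{N_s\,\epsilon^2}{M^2+\Lambda}\le\frac{2f(x_0)}{\eta},\qquad
 \mu_{\min}\,\beta^{N-2N_s}\le\mu_N=\frac{\lambda_N}{\|F(x_N)\|^2}
 \le\frac{\Lambda M^2}{\epsilon^2}.
\]
Eliminating $N_s$ gives the bound.
\end{proof}

\subsection{Necessity of a condition on the geometry}

Theorem~1 of \cite{AOT} asserts \eqref{liminf} under Assumption~\ref{as:J} alone.
Theorem~2 of \cite{AOT} asserts that $\|g_k\|<\epsilon$ or $f(x_k)<\epsilon$ is
reached under the further hypotheses recalled in Remark~\ref{rem:L}. Both fail on
the incomplete manifold $(1,\infty)$ with $F(x)=x$, where $\|\grad f\|>1$ and
$f>1/2$ everywhere. The next example, which no proof in this paper uses, shows that
completeness alone does not repair them.

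\begin{example}\label{ex}
On the Euclidean plane, let $F(\xi,\zeta):=\xi$ and
\[
 R_{(\xi,\zeta)}(u,v):=\bigl(\xi+e^{-\zeta}\tanh(e^{\zeta}u),\
 \zeta+v+(\beta e^{\zeta}u)^4\bigr).
\]
Then $\|J\|=1$ and $\grad f$ is $1$-Lipschitz. The retraction is second-order, since
$R_x(s)=x+s+O(\|s\|^3)$ for each $x$. At $x_k=(\xi_k,\zeta_k)$ the step is
$s_k=(-u_k,0)$ with $u_k=\xi_k/(1+\lambda_k)$. Put $t_k:=e^{\zeta_k}u_k$. Take
$\xi_0=4$, and take $\zeta_0\ge0$ so large that $t_0\ge1$. We show by induction that
\[
 \zeta_k\ge0,\qquad t_k\ge1/\beta,\qquad \xi_k\ge2+2e^{-\zeta_k}.
\]
If $k\in\suc$, then $\zeta_{k+1}\ge\zeta_k+1$ and
$\xi_{k+1}\ge\xi_k-e^{-\zeta_k}\ge2+2e^{-\zeta_{k+1}}$. Also
$\xi_{k+1}\ge\xi_k/2$ and $\lambda_{k+1}\le\lambda_k$, so $t_{k+1}\ge(e/2)t_k$. If
$k\notin\suc$, then $t_k>1$, because $t_k\le1$ would give
\[
 \rho_k=\frac{\tanh t_k}{t_k}\Bigl(2-\frac{e^{-\zeta_k}\tanh t_k}{\xi_k}\Bigr)
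 \ge\frac32\tanh1>1 .
\]
In this case $x_{k+1}=x_k$ and $t_{k+1}\ge t_k/\beta>1/\beta$. This completes the
induction. Therefore $\|g_k\|=\xi_k>2$ and $f(x_k)>2$ for all $k$.
\end{example}

The gaps in \cite{AOT} are the following. Case (i-b) of the proof of Theorem~1 uses
$\mu_k\|s_k\|\to0$ along a subsequence, where only boundedness was shown. Lemma~4
claims \eqref{descent} for every second-order retraction, and it fails for the one
above.

\section{Analysis on local convergence}\label{sec:local}

We analyze a single step with $\mu=\mu_{\min}$. Near a solution this step is always
accepted, so no other value of $\mu$ ever occurs.

\subsection{Notations for local convergence analysis}

Fix a stationary point $x^*$, and put
\[
 f^*:=f(x^*),\qquad X^*:=\{x\mid\grad f(x)=0,\ f(x)=f^*\},\qquad
 D(x):=\dist(x,X^*).
\]
Since $X^*$ is closed, each $x$ near $x^*$ has a nearest point $\bar x\in X^*$, and
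$\bar x\to x^*$ as $x\to x^*$.

Every $x\notin X^*$ near $x^*$ has $F(x)\ne0$. For such $x$, let
$\lambda,\theta,s,\delta,\rho$ be the quantities of Algorithm~\ref{alg} for $x_k=x$
and $\mu_k=\mu_{\min}$. The ratio $\rho$ is defined when $s\ne0$, that is, when $x$
is not stationary, while Lemma~\ref{lem:sub} holds in any case. Put
\[
 x^+:=R_x(s),\qquad v:=R_x^{-1}(\bar x).
\]
The symbols $O$ and $o$ refer to $x\to x^*$. By \eqref{geom}, both $\|v\|$ and
$\|R_{\bar x}^{-1}(x)\|$ are $(1+o(1))D(x)$.

\subsection{Basic assumptions and lemmas}

The following is Assumption~3 of \cite{AOT} without its part (c), the boundedness
of $\{\mu_k\}$.

\begin{assume}\label{as:local}
There are $c_1,c_2>0$ such that, for all $x,y$ near $x^*$,
\begin{enumerate}
\item[\rm(a)] $\|F(y)-F(x)-J(x)R_x^{-1}(y)\|\le c_1\|R_x^{-1}(y)\|^2$;
\item[\rm(b)] $c_2\|R_x^{-1}(\bar x)\|\le\|F(x)-F(\bar x)\|$.
\end{enumerate}
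\end{assume}

Combining \eqref{three} with part (a) for $y=\bar x$, we obtain the inequality
behind both local theorems:
\begin{equation}\label{key}
 \theta(s)+\lambda\|s-v\|^2\le\bigl(\sqrt{2f^*}+c_1\|v\|^2\bigr)^2+\lambda\|v\|^2 .
\end{equation}
The next lemma passes from one step to the whole sequence. As in \cite{AOT}, the
radius $b$ is taken sufficiently small.

\begin{lemma}\label{lem:capture}
Suppose that, for some $a>0$, every $x\notin X^*$ near $x^*$ satisfies $s\ne0$,
$\rho\ge\eta$, and
\begin{equation}\label{pay}
 \dist(x,x^+)\le a\bigl(D(x)-D(x^+)\bigr).
\end{equation}
Let $b>0$ be sufficiently small and $x_0\in B(x^*,b/(2+2a))$. Then all iterations
are successful, $\mu_k=\mu_{\min}$, and $\{x_k\}$ converges within $B(x^*,b/2)$ to a
point $\hat x$ with $\dist(x_k,\hat x)\le aD(x_k)$.
\end{lemma}

\begin{proof}
Take $b$ so that $B(x^*,b/2)$ is compact and the hypothesis holds on it. A
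successful iteration preserves $\mu_k=\mu_{\min}$. The quantity
$\dist(x_k,x^*)+aD(x_k)$ is at most $b/2$ for $k=0$, and by \eqref{pay} and
induction it never increases. Summing \eqref{pay} gives
$\sum_{j\ge k}\dist(x_j,x_{j+1})\le aD(x_k)$, which proves the rest.
\end{proof}

\subsection{Quadratic convergence for zero-residual cases}

\begin{theorem}\label{th:quadratic}
Let Assumption~\ref{as:local} hold with $f^*=0$, and put
$c_3:=\sqrt{1+c_1^2/(\mu_{\min}c_2^2)}$. Let $b>0$ be sufficiently small and
$x_0\in B(x^*,b/(2+4c_3))$. Then all iterations are successful, and $\{x_k\}$
converges to some $\hat x\in X^*\cap B(x^*,b/2)$. Both $D(x_k)$ and
$\dist(x_k,\hat x)$ tend to zero Q-quadratically.
\end{theorem}

\begin{proof}
Assumption~\ref{as:local}(b) gives $\lambda\ge\mu_{\min}c_2^2\|v\|^2$, so
\eqref{key} yields
\[
 \|F(x)+J(x)s\|^2+\lambda\|s\|^2\le c_1^2\|v\|^4+\lambda\|v\|^2
 \le c_3^2\lambda\|v\|^2 .
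\]
Thus $\|s\|\le c_3\|v\|$, and $x^+\to x^*$. Since $F$ is $C^1$ and $F(\bar x)=0$, we
have $\sqrt\lambda=O(D(x))$. Assumption~\ref{as:local}(a) now gives
\[
 \|F(x^+)\|\le c_3\sqrt\lambda\,\|v\|+c_1\|s\|^2=O(D(x)^2).
\]
Applying Assumption~\ref{as:local}(b) at $x^+$ and at $x$, we get
\begin{equation}\label{quad}
 D(x^+)=O(D(x)^2),\qquad \|F(x^+)\|=O(\|F(x)\|^2).
\end{equation}
In particular $s\ne0$ near $x^*$. Since $0<\delta\le\|F(x)\|^2$ by \eqref{upper},
\[
 \rho=\frac{\|F(x)\|^2-\|F(x^+)\|^2}{\delta}
 \ge1-\frac{\|F(x^+)\|^2}{\|F(x)\|^2}\longrightarrow1 .
\]
Moreover $\dist(x,x^+)\le(c_3+o(1))D(x)$, so \eqref{pay} holds near $x^*$ with
$a=2c_3$. Apply Lemma~\ref{lem:capture} with $b$ so small that $D(x^+)\le D(x)/2$ on
$B(x^*,b/2)$. By \eqref{quad}, $D(x_k)\to0$ quadratically. Hence $\hat x\in X^*$ and
$D(x_k)\le\dist(x_k,\hat x)\le2c_3D(x_k)$, which gives the last claim.
\end{proof}

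The starting radius in \cite[Theorem~3]{AOT} is at most $b/(2+4c^2c_3)$ for a
constant $c\ge1$, so that theorem is contained in Theorem~\ref{th:quadratic}.

\subsection{Linear convergence for nonzero-residual cases}

Let $f^*>0$, and put
\[
 \sigma:=2c_1\sqrt{2f^*},\qquad \lambda_*:=2\mu_{\min}f^* .
\]

\begin{theorem}\label{th:linear}
Let Assumption~\ref{as:local} hold with $f^*>0$ and
$\sigma<\min\{\lambda_*,c_2^2/2\}$, so that
\[
 q_*:=\sqrt{\frac{\lambda_*+\sigma}{\lambda_*+c_2^2-\sigma}}<1 .
\]
Fix $q\in(q_*,1)$ and put $a:=3/(1-q)$. Let $b>0$ be sufficiently small and
$x_0\in B(x^*,b/(2+2a))$. Then all iterations are successful,
$D(x_{k+1})\le qD(x_k)$ for all $k$, and $\{x_k\}$ converges to some
$\hat x\in X^*\cap B(x^*,b/2)$.
\end{theorem}

\begin{proof}
Since $J(\bar y)^*F(\bar y)=0$, Assumption~\ref{as:local} gives, as $y\to x^*$,
\begin{align}
 2f(y)-2f^*&=\|F(y)-F(\bar y)\|^2
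 +2\bigl\langle F(\bar y),\,F(y)-F(\bar y)-J(\bar y)R_{\bar y}^{-1}(y)\bigr\rangle
 \notag\\
 &\ge(c_2^2-\sigma+o(1))D(y)^2 .\label{growth}
\end{align}
As $x\to x^*$, we have $\lambda\to\lambda_*>\sigma$, and $s\to0$ by \eqref{lower}.
Hence $\|F(x)+J(x)s\|\to\sqrt{2f^*}$, and Assumption~\ref{as:local}(a) shows that,
near $x^*$,
\begin{equation}\label{major}
 2f(x^+)\le\|F(x)+J(x)s\|^2+(\sigma+o(1))\|s\|^2\le\theta(s).
\end{equation}
Insert \eqref{major}, \eqref{growth} with $y=x^+$, and \eqref{geom} into
\eqref{key}. This gives
\[
 (c_2^2-\sigma)D(x^+)^2+\lambda_*\dist(x^+,\bar x)^2
 \le(\lambda_*+\sigma+o(1))D(x)^2 .
\]
Since $D(x^+)\le\dist(x^+,\bar x)$, it follows that $D(x^+)\le qD(x)$ near $x^*$.
In particular $s\ne0$, and $\rho\ge1$ by \eqref{major}. Because $\sigma<\lambda_*$,
the same display gives $\dist(x^+,\bar x)\le2D(x)$. Hence
$\dist(x,x^+)\le3D(x)\le a(D(x)-D(x^+))$, and Lemma~\ref{lem:capture} applies.
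\end{proof}

\begin{remark}
We check that this contains \cite[Theorem~4]{AOT}. That theorem fixes
$\mu_k=\mu_{\min}$ and assumes that $\grad f$ is $L_0$-Lipschitz near $x^*$. It also
assumes a bound on $f^*$ that implies $\sigma<c_2^2$, and that its rate $c_5$ is
less than one. Put $\ell:=L_0/\lambda_*$. Dropping nonnegative terms and factors
$c\ge1$ from the definition of $c_5$ in \cite[Lemma~17]{AOT}, we find
\[
 \frac{\lambda_*+\sigma+\sigma\ell^2}{c_2^2-\sigma}\le c_5^2<1 .
\]
Thus $\sigma<c_2^2/2$ and $q_*<c_5$. If $x^*$ is interior to $X^*$, there is nothing
to prove. Otherwise \eqref{growth} and $2f(y)-2f^*\le L_0D(y)^2$ give
$c_2^2-\sigma\le\ell\lambda_*$, whence $\sigma<\lambda_*(\ell-1)/\ell^2<\lambda_*$.
So Theorem~\ref{th:linear} applies with some $q<c_5$. Finally, \eqref{lower} gives
$\dist(x,x^+)\le(\ell+o(1))D(x)$, so \eqref{pay} also holds with $a=\ell/(1-c_5)$.
The resulting starting radius $b/(2+2a)$ is at least the one in \cite{AOT}.
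\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theory of the RLM method follows from completing the square in the
subproblem, first-order calculus in a chart, and telescoping sums. The local
theorems of \cite{AOT} hold on every manifold and for every retraction. The global
theorems require a condition on the geometry, and the complexity bound then
improves to $O(\epsilon^{-2})$. We have not addressed inexact solutions of the
subproblem or the robust variant of \cite{BB}.

\end{document}
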